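\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\pr}{pr}

\title{Between strong and stable strong duality: a characterization of the sets of linear perturbations for which Fenchel duality holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

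\begin{document}
\maketitle

\noindent\textbf{Abstract.} Strong Fenchel duality obtained from a quasi interior condition may be lost when a continuous linear functional is subtracted from the objective. We ask which sets occur as the set of all functionals for which strong duality holds. The data are convex and lower semicontinuous functions with $0\in\qi(\dom f-\dom g)$ for which all perturbed problems have finite values. In an infinite-dimensional Banach space with separable dual, the sets that occur are exactly those which are $F_\sigma$ for some strictly weaker, weak$^*$ lower semicontinuous norm on the dual. Thus all open sets and all countable sets occur, while the unit sphere does not. This description fails in every separable space with nonseparable dual. We also answer the question for objectives with compact level sets and for general perturbation functions.

\section{Introduction}

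The classical interior-point conditions for Fenchel duality are not affected by adding a continuous linear functional to the objective. They therefore guarantee \emph{stable strong duality}, that is, strong duality for every linear perturbation of the problem. Stable strong duality is in turn equivalent to a \emph{closedness-type condition} (cf. \cite{BW}, see also \cite{Bot}). The regularity conditions based on the \emph{quasi interior} and the \emph{quasi-relative interior} behave differently. Bo\c t and Csetnek showed by two examples that they do not imply the closedness-type condition (cf. \cite[Examples 25 and 26]{BC}). In the first, which builds on \cite{GT}, the perturbations for which strong duality holds form a proper dense linear subspace. In the second, which builds on \cite[Example 11.3]{Simons}, the only such perturbation is $0$. Simons calls pairs of the latter kind \emph{totally Fenchel unstable}. They are studied further in \cite{BC2}, and Bo\c t and L\"ohne proved in \cite{BL} that they do not exist in finite dimensions.

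These examples lead to the following question: \emph{if $0\in\qi(\dom f-\dom g)$, which sets can be the set of all linear perturbations for which strong duality holds?} There are criteria which decide whether a given perturbation of a given problem belongs to this set (see \cite{Bot,DGLV}), but we know of no earlier description of the sets themselves. In both examples the set is a linear subspace, so one might expect it to inherit some convexity from the data. We show that the only restriction is a topological one. Suppose that the space is infinite-dimensional with separable dual and that all perturbed problems have finite values, as is the case in the two examples when they are placed in $\ell^2$. Then a set occurs if and only if it is $F_\sigma$ for some weak$^*$ lower semicontinuous norm which is \emph{strictly weaker} than the dual norm. For instance, strong duality can fail for exactly one functional, or exactly on the closed unit ball, but it cannot fail exactly on the open unit ball.

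Section 2 fixes the setting and lists the known results that we use. Section 3 is devoted to weaker norms on a dual space and to their $F_\sigma$ sets. In section 4 we carry out the main construction, which splits one fixed convex function into two summands in such a way that the dual problem is solvable precisely on a prescribed set. In section 5 we prove the characterization for Fenchel duality (Theorem \ref{main}), give its counterpart for objectives with compact level sets and show that separability of the dual is necessary. The last section treats duality with respect to a general perturbation function, where all $F_\sigma$ sets occur.

\section{Preliminaries}

Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B_X$. The annihilator of a subspace $E$ is denoted by $E^\perp$. The \emph{quasi interior} of a convex set $U\subseteq X$ is $\qi(U)=\{x\in U:\cl(\cone(U-x))=X\}$. We write $\Gamma(X)$ for the set of proper, convex and lower semicontinuous functions on $X$, and $f^*$ for the \emph{Fenchel-Moreau conjugate} of $f$. A set is $F_\sigma$ (respectively, \emph{$\sigma$-compact}) if it is a countable union of closed (respectively, compact) sets.

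For $f,g\in\Gamma(X)$ and $x^*\in X^*$ we consider the primal-dual pair
$$(P_{x^*})\ \ \inf_{x\in X}\{f(x)+g(x)-\la x^*,x\ra\},\qquad
(D_{x^*})\ \ \sup_{y^*\in X^*}\{-f^*(x^*-y^*)-g^*(y^*)\},$$
with optimal values $v(P_{x^*})\geq v(D_{x^*})$. \emph{Strong duality} means that these values agree and $(D_{x^*})$ has an optimal solution. We call $(f,g)$ \emph{admissible} if
$$0\in\qi(\dom f-\dom g)\quad\mbox{and}\quad v(P_{x^*})\in\R\ \ \forall x^*\in X^*.$$
The \emph{stability set} of an admissible pair consists of those $x^*$ for which strong duality holds. By weak duality it equals
$$\cS(f,g)=\{x^*\in X^*:\exists y^*\in X^*\mbox{ with } f^*(x^*-y^*)+g^*(y^*)\leq(f+g)^*(x^*)\}.$$

\begin{remark}\label{rc}\rm For an admissible pair, $x^*\in\cS(f,g)$ if and only if $(f-x^*,g)$ fulfills the quasi interior regularity condition $(RC_6^F)$ of \cite{BC} (cf. Theorem 15 and Propositions 14(iii) and 19 there). On the other hand, $\cS(f,g)=X^*$ if and only if $\epi f^*+\epi g^*$ is weak$^*$ closed, which is the condition $(RC_8^F)$ of \cite{BC} (cf. \cite[Theorem 3.2]{BW}). The stability set thus measures the difference between the two conditions.\end{remark}

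For a finite convex function $h$ put
$$\Delta_h(u,u')=h(u)+h(u')-2h\Big(\frac{u+u'}{2}\Big)\geq0.$$
A norm $\nu$ is \emph{locally uniformly rotund} (LUR) if $\Delta_{\nu^2/2}(u,u_n)\to0$ implies $\nu(u_n-u)\to0$. We use the following classical results.

\begin{enumerate}
\item[(F1)] If $f,g\in\Gamma(X)$ and $0\in\inte(\dom f-\dom g)$, then strong duality holds for every $x^*\in X^*$ (cf. \cite[Theorem 2.8.7]{Z}).
\item[(F2)] A finite, convex and lower semicontinuous function on a Banach space is continuous (cf. \cite[Theorem 2.2.20]{Z}).
\item[(F3)] The norm attaining functionals are dense in the dual of a Banach space (cf. \cite{BP}).
\item[(F4)] A Banach space with separable dual has an equivalent norm whose dual norm is LUR. The square of any norm with LUR dual norm is G\^ateaux differentiable (cf. \cite[Sections II.1 and II.2]{DGZ}).
\end{enumerate}

In finite dimensions the quasi interior is the interior, so (F1) gives $\cS(f,g)=X^*$ for every admissible pair. \emph{In sections 3--5 the space $X$ is separable and infinite-dimensional.}

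\section{Weaker norms on the dual space}

Let $\cN$ be the set of all weak$^*$ lower semicontinuous norms on $X^*$ which are \emph{strictly weaker} than $\|\cdot\|$, that is, dominated by a multiple of $\|\cdot\|$ but not equivalent to it. For reflexive $X$ the semicontinuity is automatic. The family of sets relevant to our question is
$$\cW=\{S\subseteq X^*: S\mbox{ is $F_\sigma$ in }(X^*,\rho)\mbox{ for some }\rho\in\cN\}.$$

Fix a dense sequence $(d_i)$ in $B_X$ and define $K:\ell^2\to X$ by $Ka=\sum_{i\geq1}2^{-i}a_id_i$. This operator is compact and has dense range. For a closed linear subspace $E$ of $X$ let
$$\rho_E(x^*)=\big(\|x^*|_E\|^2+\|K^*x^*\|^2\big)^{1/2},$$
and write $\rho_0$ when $E=\{0\}$. These are weak$^*$ lower semicontinuous norms. If $E$ has infinite codimension, then $\rho_E\in\cN$, because the compact operator $K^*$ is not bounded below on $E^\perp$.

On the weak$^*$ compact balls $nB_{X^*}$ the norm $\rho_0$ induces the weak$^*$ topology. Hence the $F_\sigma$ sets for $\rho_0$ are exactly the weak$^*$ $\sigma$-compact sets, and
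\begin{equation}\label{ball}
\|x_k^*\|\leq n,\ \ \rho_0(x_k^*-x^*)\to0\quad\Longrightarrow\quad \|x^*\|\leq n,\ \ x_k^*\to x^*\mbox{ weak}^*.
\end{equation}

The norms $\rho_E$ suffice for describing $\cW$. The proof adapts Kato's method of finding a subspace on which an operator is compact (cf. \cite[Proposition 2.c.4]{LT}).

\begin{proposition}\label{reduce} A set belongs to $\cW$ if and only if it is $F_\sigma$ for $\rho_E$ for some closed linear subspace $E\subseteq X$ of infinite codimension.\end{proposition}

\begin{proof} Only the direct implication needs a proof. Take $\rho\in\cN$ with $\rho\leq c\|\cdot\|$. The two norms are not equivalent on any closed subspace of finite codimension in $X^*$. Otherwise $(X^*,\rho)$ would be complete, and the open mapping theorem would make them equivalent on $X^*$.

We construct a biorthogonal system $(x_n,u_n)$ in $X\times X^*$ with $\rho(u_n)\|x_n\|\leq2^{-n}$. Given its first $n-1$ terms, put $Px=x-\sum_{i<n}\la u_i,x\ra x_i$. Choose $u_n$ vanishing at $x_1,\dots,x_{n-1}$ with $\|u_n\|=1$ and $\rho(u_n)\|P\|\leq2^{-n-1}$. Then choose $x\in2B_X$ with $\la u_n,x\ra=1$ and set $x_n=Px$.

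The subspace $E=\bigcap_n\ker u_n$ has infinite codimension. Being weak$^*$ lower semicontinuous, $\rho$ is the support function of a symmetric set $L\subseteq cB_X$. For $x\in L$ we have $|\la u_n,x\ra|\leq\rho(u_n)$, so $x-\sum_n\la u_n,x\ra x_n$ belongs to $(c+1)B_E$. Consequently,
$$\rho(x^*)\leq(c+1)\|x^*|_E\|+\sum_n\rho(u_n)|\la x^*,x_n\ra|\quad\forall x^*\in X^*.$$
By \eqref{ball} and dominated convergence, a bounded sequence which converges for $\rho_E$ converges for $\rho$ to the same limit. So if $F$ is closed for $\rho$, then each $F\cap nB_{X^*}$ is closed for $\rho_E$.\end{proof}

\begin{example}\label{exW}\rm The family $\cW$ contains all weak$^*$ $\sigma$-compact sets, in particular the countable, the weak$^*$ closed and the weak$^*$ open sets. If $X^*$ is separable, then it contains all open sets, as these are countable unions of closed balls. If $X$ is a Hilbert space, then every $F_\sigma$ subset of a closed subspace $E$ of infinite codimension is $F_\sigma$ for $\rho_E$ and so belongs to $\cW$.\end{example}

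Nevertheless, $\cW$ does not contain all closed sets.

\begin{proposition}\label{sphere} If $S\in\cW$ contains the unit sphere of $X^*$, then it contains an element of norm less than $1$.\end{proposition}

\begin{proof} Take $E$ as in Proposition \ref{reduce} and let $M=E^\perp$. The ball $B_M$ is weak$^*$ compact, and $\rho_E$ induces the weak$^*$ topology on it. If the assertion fails, then $S\cap B_M$ is the unit sphere of $M$, which is therefore a countable union of weak$^*$ closed sets. These sets are nowhere dense in $B_M$, since the open ball is dense. The balls $(1-1/n)B_M$ are closed and nowhere dense as well, because $M$ is infinite-dimensional and so every weak$^*$ neighborhood of a point of $M$ contains a line in $M$ through that point. This contradicts Baire's theorem.\end{proof}

\section{A general construction}

Throughout this section $E$ is a closed subspace of $X$ of infinite codimension such that $E^*$ is separable. The choice $E=\{0\}$ is always possible. We shall realize every $F_\sigma$ set for $\rho_E$ as a stability set. The functions $f$ and $g$ will be finite on a smaller Banach space $V$, and every dual problem will have exactly one solution in the larger space $V^*$. The task is to control when this solution lies in $X^*$.

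Define $Q:E\oplus_2\ell^2\to X$ by $Q(e,a)=e+Ka$, and let $V$ be the range of $Q$ with the quotient norm. Then $V$ is a Banach space which is dense in $X$, and $V^*=(\ker Q)^\perp\subseteq E^*\oplus_2\ell^2$ is separable. By restricting functionals to $V$ we regard $X^*$ as a subspace of $V^*$. The norm which $V^*$ induces on $X^*$ is $\|Q^*\cdot\|=\rho_E$.

\begin{lemma}\label{V} The space $X^*$ is dense in $V^*$, and every bounded, closed and convex subset of $V$ is closed in $X$.\end{lemma}

\begin{proof} If $(e^{**},a)\in E^{**}\oplus_2\ell^2$ annihilates $Q^*(X^*)$, then $e^{**}=-Ka\in X\cap E^{\perp\perp}=E$. Thus $(e^{**},a)\in\ker Q$ annihilates $V^*$, and the density follows from the Hahn-Banach theorem.

Let $(v_n)$ be bounded in $V$ and convergent in $X$ to $x$. Write $v_n=Q(e_n,a_n)$ with $(e_n,a_n)$ bounded. Along a subsequence $a_n\to a$ weakly, so $e_n\to x-Ka\in E$ in norm. Hence $x\in V$ and the subsequence converges to $x$ weakly in $V$. Since closed convex sets are weakly closed, the second assertion follows.\end{proof}

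By (F4) there is an equivalent norm $N_0$ on $V$ whose dual norm $N_{0*}$ is LUR. Choose a sequence $(w_i)$ in $X^*$ whose linear hull is dense in $V^*$ and for which
\begin{equation}\label{w}
\sum_iN_{0*}(w_i)^2\leq1,\qquad \sup_i\|w_i\|=+\infty.
\end{equation}
This can be done by using the odd terms for the density and the even terms for the unboundedness, since $\rho_E$ is strictly weaker than $\|\cdot\|$. Define
$$N(v)^2=N_0(v)^2+\sum_i\la w_i,v\ra^2,\qquad q=\tfrac12N^2.$$
Then $N$ is an equivalent norm on $V$. Its dual norm $N_*$ satisfies $N_*(w_i)\leq1$, and $q^*=\frac12N_*^2$ on $V^*$. The next lemma is an instance of the transfer method of renorming theory (cf. \cite[Section II.2]{DGZ}).

\begin{lemma}\label{LUR} The norm $N_*$ is LUR.\end{lemma}

\begin{proof} Put $Wa=\sum_ia_iw_i$ and $h=\frac12N_{0*}^2$. The map $v\mapsto(v,(\la w_i,v\ra)_i)$ embeds $(V,N)$ isometrically into $(V,N_0)\oplus_2\ell^2$. By the Hahn-Banach theorem,
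$$q^*(u)=\min_{a\in\ell^2}\{h(u-Wa)+\tfrac12\|a\|^2\}.$$
If $a$ and $a^n$ are minimizers for $u$ and $u_n$, then
$$\Delta_{q^*}(u,u_n)\geq\Delta_h(u-Wa,u_n-Wa^n)+\tfrac14\|a-a^n\|^2.$$
When the left-hand side tends to $0$ we get $a^n\to a$ and $u_n-Wa^n\to u-Wa$, hence $u_n\to u$.\end{proof}

By (F4), $q$ has a G\^ateaux derivative $J:V\to V^*$. It satisfies $\la Jv,v\ra=N(v)^2$ and $N_*(Jv)=N(v)$. For $D(v,v')=q(v')-q(v)-\la Jv,v'-v\ra$ we have
\begin{align}
D(v,v')&=\tfrac12\big(N(v')-N(v)\big)^2+\big(N(v)N(v')-\la Jv,v'\ra\big),\label{D1}\\
D(v,v')&\geq\tfrac12\sum_i\la w_i,v'-v\ra^2.\label{D2}
\end{align}
Both terms in \eqref{D1} are nonnegative, and \eqref{D2} follows from the convexity of $N_0^2$.

As $V$ need not be reflexive, $J$ need not be onto, but its range is dense by (F3). For each $u\in V^*$ we fix a sequence $(v_n^u)$ in $V$ with $Jv_n^u\to u$. This sequence is bounded and $V^*$ is separable, so we may assume that it converges weak$^*$ to some $p(u)\in V^{**}$. Then $q(v_n^u)\to q^*(u)$ and $\la p(u),u\ra=2q^*(u)$, and the norm of $p(u)$ is at most $N_*(u)$. In particular $p(u)$ is a subgradient of $q^*$ at $u$. The subgradient inequality at $(u+w)/2$ gives
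\begin{equation}\label{b}
b(u,w):=q^*(u)+q^*(w)-\la p(u),w\ra\geq\Delta_{q^*}(u,w)\quad\forall u,w\in V^*.
\end{equation}
Notice also that $b(u,u)=0$.

We now introduce the building blocks of the construction. Let $\cH$ be the set of real functions $H(s,t_1,t_2,\dots)$ which depend on $s$ and on finitely many of the $t_i$, are of class $C^2$, are bounded together with their first and second partial derivatives, and vanish whenever $|s|$ exceeds some constant. For $H\in\cH$, $v\in V$ and $u\in V^*$ put
\begin{align*}
\widehat H(v)&=H\big(q(v),\la w_1,v\ra,\la w_2,v\ra,\dots\big),\\
\xi(u)&=\big(q^*(u),\la p(u),w_1\ra,\la p(u),w_2\ra,\dots\big),\\
H'[u]&=\partial_sH(\xi(u))\,u+\sum_i\partial_{t_i}H(\xi(u))\,w_i.
\end{align*}
By the chain rule,
\begin{equation}\label{lim}
\nabla\widehat H(v_n^u)\to H'[u]\quad\mbox{in }V^*.
\end{equation}
Moreover, $H'[\cdot]$ maps $X^*$ into $X^*$, and there is a constant $M(H)\geq0$ such that
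\begin{equation}\label{M}
\|H'[x^*]\|\leq M(H)(1+\|x^*\|)\quad\forall x^*\in X^*.
\end{equation}

The following lemma shows that a multiple of $q$ is a control function for $\widehat H$, in the sense of the theory of delta-convex functions (cf. \cite{VZ}).

\begin{lemma}\label{control} For every $H\in\cH$ there is a constant $c(H)>0$, unchanged when the variables $t_i$ are renumbered, such that for all $v,v'\in V$
$$|\widehat H(v)|\leq c(H),\qquad N_*(\nabla\widehat H(v))\leq c(H),$$
$$|\widehat H(v')-\widehat H(v)-\la\nabla\widehat H(v),v'-v\ra|\leq c(H)D(v,v').$$\end{lemma}

\begin{proof} We have $\nabla\widehat H(v)=\partial_sH\cdot Jv+\sum_i\partial_{t_i}H\cdot w_i$. The first two estimates follow, because $N_*(w_i)\leq1$ and $\partial_sH$ vanishes when $N(v)$ is large.

The function $G(r,t)=H(r^2/2,t)$ has bounded second derivatives. Let $r=N(v)$ and $t_i=\la w_i,v\ra$, and define $r',t_i'$ in the same way from $v'$. Taylor's formula for $G$, together with \eqref{D1} and \eqref{D2}, yields
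\begin{multline*}
\Big|\widehat H(v')-\widehat H(v)-\partial_sH\cdot r(r'-r)-\sum_i\partial_{t_i}H\cdot(t_i'-t_i)\Big|\\
\leq C\Big((r'-r)^2+\sum_i(t_i'-t_i)^2\Big)\leq4C\,D(v,v'),
\end{multline*}
the derivatives being taken at $(r^2/2,t)$. By \eqref{D1},
$$0\leq r(r'-r)-\la Jv,v'-v\ra=rr'-\la Jv,v'\ra\leq D(v,v').$$
Thus the third estimate holds with the constant $4C+\sup|\partial_sH|$. None of the bounds depends on the numbering of the $t_i$.\end{proof}

Next we encode an $F_\sigma$ set by a sequence in $\cH$. The idea of describing such a set as the set where a sequence of continuous functions remains bounded goes back to the work of Hahn and Sierpi\'nski on sets of convergence (see \cite{Sier}).

\begin{lemma}\label{bumps} Let $F$ be an $F_\sigma$ subset of $V^*$. There are nonnegative functions $H_k\in\cH$, $k\geq1$, such that:
\begin{enumerate}
\item[(i)] if $u\in F$, then $H_k(\xi(u))=0$ for all but finitely many $k$;
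\item[(ii)] if $u\notin F$, then $H_k(\xi(u))\geq1$ for infinitely many $k$.
\end{enumerate}\end{lemma}

\begin{proof} Let $U\subseteq V^*$ be open and $u_0\in U$. We first find $\beta\in\cH$ with values in $[0,1]$ such that $\beta\circ\xi$ equals $1$ near $u_0$ and $0$ outside $U$. By Lemma \ref{LUR} and \eqref{b} there is $\eta>0$ with $b(u,u_0)\geq\eta$ for all $u\notin U$. Put $r=N_*(u_0)+2$ and $\delta=\min\{1,\eta/(12r)\}$. Take a finite sum $w=\sum_i\lambda_iw_i$ with $N_*(w-u_0)<\delta$. If $N_*(u)\leq r$, then $b(u,\cdot)$ is $2r$-Lipschitz on the ball of radius $r$. Therefore
$$b(u,w)\leq\eta/3\ \mbox{ if }N_*(u-u_0)<\delta,\qquad b(u,w)\geq2\eta/3\ \mbox{ if }u\notin U,\ N_*(u)\leq r.$$
Choose a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\eta/3]$ and to $0$ on $[2\eta/3,+\infty)$. Choose a smooth function $\kappa:\R\to[0,1]$ with compact support, equal to $1$ on $[0,(r-1)^2/2]$ and to $0$ on $[r^2/2,+\infty)$. Then
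$$\beta(s,t)=\kappa(s)\,\chi\Big(s+q^*(w)-\sum_i\lambda_it_i\Big)$$
has the required properties.

Since $V^*$ is separable, there is a sequence $(\beta_l)_{l\geq1}$ of such functions with the property that each $u\in U$ satisfies $\beta_l(\xi(u))=1$ for some $l$. For $U=\emptyset$ we take $\beta_l=0$. Put $\gamma_l^U=\beta_l\prod_{j<l}(1-\beta_j)\in\cH$. If $u\notin U$, then all the numbers $\gamma_l^U(\xi(u))$ vanish. If $u\in U$, then only finitely many of them are nonzero and their sum is $1$, so $2^l\gamma_l^U(\xi(u))\geq1$ for some $l$.

Finally, write $V^*\setminus F=\bigcap_nU_n$ with a decreasing sequence of open sets, and let $(H_k)$ enumerate the family $(2^l\gamma_l^{U_n})_{n,l\geq1}$. A point of $F$ lies in only finitely many of the $U_n$, while any other point lies in all of them. This gives (i) and (ii).\end{proof}

We can now prove the central result of this section. Functions defined on $V$ are extended to $X$ by the value $+\infty$. Their conjugates on $X^*$ are then the restrictions of their conjugates on $V^*$. Notice that $q\geq c\|\cdot\|^2$ on $X$ for some $c>0$.

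\begin{theorem}\label{construct} Let $S\subseteq X^*$ be $F_\sigma$ for $\rho_E$. Then there is an admissible pair $f,g\in\Gamma(X)$ such that:
\begin{enumerate}
\item[(i)] $\dom f=\dom g=V$, $f+g=q$ and $f,g\geq\frac12q-1$;
\item[(ii)] $v(P_{x^*})=v(D_{x^*})$ for all $x^*\in X^*$;
\item[(iii)] $\cS(f,g)=S$.
\end{enumerate}\end{theorem}

\begin{proof} Write $S=F\cap X^*$ with $F$ an $F_\sigma$ subset of $V^*$, and take $(H_k)$ from Lemma \ref{bumps}.

\emph{Step 1: choice of the parameters.} Let $H_k$ depend only on $s,t_1,\dots,t_{m_k}$. For $i>m_k$ the function $H_k\arctan t_i$ belongs to $\cH$, and $c_k=c(H_k\arctan t_i)$ does not depend on $i$. We choose inductively $\varepsilon_k>0$, $i_k>m_k$ and $z_k\in V\cap B_X$, and we write
$$\Theta_k=\varepsilon_kH_k\arctan t_{i_k}.$$
At stage $k$ we first take $\varepsilon_k$ so small that
\begin{equation}\label{eps}
\varepsilon_kc_k\leq2^{-k-1}\quad\mbox{and}\quad\varepsilon_kc_kN(z_l)\leq2^{-k}\ \ \forall l<k.
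\end{equation}
This determines the number $M_k=1+2\varepsilon_kM(H_k)+\sum_{l<k}M(\Theta_l)$. By \eqref{w} there is $i_k>m_k$ with $\varepsilon_k\|w_{i_k}\|>kM_k$. Since $V$ is dense in $X$, there is $z_k\in V\cap B_X$ with
\begin{equation}\label{z}
\varepsilon_k\la w_{i_k},z_k\ra\geq kM_k.
\end{equation}

\emph{Step 2: the functions $f$ and $g$.} By Lemma \ref{control} and \eqref{eps}, the series $\theta=\sum_k\widehat\Theta_k$ and $\theta'=\sum_k\nabla\widehat\Theta_k$ converge uniformly on $V$. Moreover, $|\theta|\leq1$ and
$$|\theta(v')-\theta(v)-\la\theta'(v),v'-v\ra|\leq\tfrac12D(v,v')\quad\forall v,v'\in V.$$
Define $f=\frac12q-\theta$ and $g=\frac12q+\theta$ on $V$. The last inequality says that $\frac12Jv-\theta'(v)$ is a subgradient of $f$, and $\frac12Jv+\theta'(v)$ a subgradient of $g$, at every $v\in V$. Hence $f$ and $g$ are convex and lower semicontinuous on $V$. Their level sets are bounded in $V$, so they are closed in $X$ by Lemma \ref{V}. Thus $f,g\in\Gamma(X)$ and (i) holds. The pair is admissible, because $\dom f-\dom g=V$ is a dense subspace and $q^*$ is finite. By (i) and (F2), $f^*$ and $g^*$ are finite and continuous on $V^*$.

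\emph{Step 3: the dual problem in $V^*$.} Fix $u\in V^*$ and put
$$y(u)=\tfrac12u+\sum_k\Theta_k'[u].$$
The series converges in $V^*$, since $N_*(\Theta_k'[u])\leq\varepsilon_kc_k$ by \eqref{lim}. We claim that $y(u)$ is the only $y\in V^*$ which satisfies
\begin{equation}\label{dual}
f^*(u-y)+g^*(y)\leq q^*(u).
\end{equation}
Write $v_n=v_n^u$ and $y_n=\frac12Jv_n+\theta'(v_n)$. By \eqref{lim} and the uniform convergence, $y_n\to y(u)$. Step 2 gives
$$f^*(Jv_n-y_n)+g^*(y_n)=\la Jv_n,v_n\ra-q(v_n)=q(v_n),$$
and in the limit we see that $y(u)$ satisfies \eqref{dual} with equality.

Conversely, let $y$ satisfy \eqref{dual}. The numbers $\alpha_n=q(v_n)+q^*(u)-\la u,v_n\ra$ tend to $0$. From \eqref{dual} and the Young-Fenchel inequality for $f$ we obtain $g^*(y)\leq\la y,v_n\ra-g(v_n)+\alpha_n$. Hence
$$q^*(Jv_n-y_n+y)\leq f^*(Jv_n-y_n)+g^*(y)\leq\la Jv_n-y_n+y,v_n\ra-q(v_n)+\alpha_n.$$
Passing to the limit we get $b(u,u')\leq0$ for $u'=u-y(u)+y$. By \eqref{b} and Lemma \ref{LUR} this forces $u'=u$, which proves the claim.

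Since $X^*$ is dense in $V^*$ and $f^*,g^*$ are continuous on $V^*$, the claim implies (ii). It also shows that, for $x^*\in X^*$,
\begin{equation}\label{crit}
x^*\in\cS(f,g)\quad\Longleftrightarrow\quad\sum_k\Theta_k'[x^*]\in X^*.
\end{equation}

\emph{Step 4: the stability set.} Fix $x^*\in X^*$ and let $\tau_k=\la p(x^*),w_{i_k}\ra$, so that $|\tau_k|\leq N_*(x^*)$. We have
\begin{equation}\label{prod}
\Theta_k'[x^*]=\varepsilon_k(\arctan\tau_k)\,H_k'[x^*]+\frac{\varepsilon_kH_k(\xi(x^*))}{1+\tau_k^2}\,w_{i_k}.
\end{equation}
Suppose that $x^*\in S$. For all large $k$ the nonnegative function $H_k$ vanishes at $\xi(x^*)$, and therefore so do its first partial derivatives. The series in \eqref{crit} is then a finite sum of elements of $X^*$, so $x^*\in\cS(f,g)$.

Suppose that $x^*\notin S$, and let $k$ be one of the infinitely many indices with $H_k(\xi(x^*))\geq1$. We evaluate $\sum_l\Theta_l'[x^*]$ at $z_k$. By \eqref{eps}, the terms with $l>k$ contribute at most $1$ in absolute value. By \eqref{M}, the terms with $l<k$ together with the first summand in \eqref{prod} contribute at most $(M_k-1)(1+\|x^*\|)$ in absolute value. Using \eqref{z} for the remaining summand, we arrive at
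$$\Big\la\sum_l\Theta_l'[x^*],z_k\Big\ra\geq M_k\Big(\frac{k}{1+N_*(x^*)^2}-1-\|x^*\|\Big).$$
As $M_k\geq1$, the right-hand side tends to $+\infty$ along these indices, whereas $\|z_k\|\leq1$. So $\sum_l\Theta_l'[x^*]\notin X^*$, and \eqref{crit} gives $x^*\notin\cS(f,g)$.\end{proof}

\begin{remark}\label{quadratic}\rm The objective $q$ does not depend on $S$; only its splitting into $f$ and $g$ does. If $E$ is a Hilbert space, then so is $V$, and we may take for $N_0$ its Hilbert norm. In this case $q$ is a quadratic form, and $(P_{x^*})$ has a unique solution which depends linearly and continuously on $x^*$. If $E=\{0\}$, then the level sets of $q$ are in addition compact in $X$, since they are closed and $K$ is compact.\end{remark}

\section{Fenchel duality}

We begin with the necessary condition, which needs no assumption on $X^*$.

\begin{proposition}\label{nec} If $(f,g)$ is admissible, then $\cS(f,g)\in\cW$. If, moreover, $f+g$ has compact level sets, then $\cS(f,g)$ is weak$^*$ $\sigma$-compact.\end{proposition}

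\begin{proof} Translating both functions by the same vector and adding constants leaves $\cS(f,g)$ unchanged, so we assume that $f(0)=g(0)=0$. Put $h=f+g$ and
$$A=\{x\in B_X:f(x)\leq1\},\qquad B=\{x\in B_X:g(x)\leq1\},\qquad L=A\cap B.$$
For $n\geq1$ define
$$\varphi_n(x^*)=\sup_{x\in nL}\{\la x^*,x\ra-h(x)\},\qquad
\psi_n(x^*)=\min_{\|y^*\|\leq n}\{f^*(x^*-y^*)+g^*(y^*)\}.$$
Then $0\leq\varphi_n\leq h^*$. By weak$^*$ compactness the minimum is attained and $\psi_n$ is weak$^*$ lower semicontinuous.

For fixed $x^*$ we have $\varphi_n(x^*)=h^*(x^*)$ for all large $n$. Indeed, by (F2) there are $r>0$ and $m\in\R$ with $h^*\leq m$ on $x^*+rB_{X^*}$, whence $h(x)-\la x^*,x\ra\geq r\|x\|-m$ for all $x$. So the set $Z=\{x:h(x)\leq\la x^*,x\ra\}$ is bounded and $h$ is bounded above on it. As $f$ and $g$ have continuous affine minorants, each of them is bounded above on $Z$. By convexity, $Z\subseteq nL$ for large $n$. Since $h(0)=0$, the supremum defining $h^*(x^*)$ may be taken over $Z$, and the assertion follows. Consequently,
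$$\cS(f,g)=\bigcup_nS_n,\qquad S_n=\{x^*\in nB_{X^*}:\psi_n(x^*)\leq\varphi_n(x^*)\}.$$

Consider the weak$^*$ lower semicontinuous norm
$$\rho(x^*)=\rho_0(x^*)+\sup_{x\in L}|\la x^*,x\ra|,$$
which is dominated by a multiple of $\|\cdot\|$. The function $\varphi_n$ is $n$-Lipschitz for $\rho$. In view of \eqref{ball}, each $S_n$ is closed for $\rho$. If $h$ has compact level sets, then $L$ is compact and $\rho$ induces the weak$^*$ topology on bounded sets. In this case each $S_n$ is weak$^*$ compact, which proves the second statement.

For the first statement we distinguish two cases. Suppose that $rB_X\subseteq\cl(A-B)$ for some $r>0$. By successive approximation, every $x\in\frac r2B_X$ can be written as $\sum_{n\geq1}2^{-n}(a_n-b_n)$ with $a_n\in A$ and $b_n\in B$. Since $A$ and $B$ are bounded, closed and convex, $x\in A-B$. By (F1), $\cS(f,g)=X^*\in\cW$.

Otherwise there are points arbitrarily close to $0$ which lie outside $\cl(A-B)$. Separation provides $x_k^*$ with $\|x_k^*\|=1$ and $\sup_{x\in A-B}\la x_k^*,x\ra\to0$. The cone $\cone(A-B)=\cone(\dom f-\dom g)$ is dense in $X$ by admissibility, and every weak$^*$ cluster point of $(x_k^*)$ is nonpositive on it. Therefore $x_k^*\to0$ weak$^*$, so $\rho_0(x_k^*)\to0$. As $L\cup(-L)\subseteq A-B$, we get $\rho(x_k^*)\to0$. Hence $\rho\in\cN$, and again $\cS(f,g)\in\cW$.\end{proof}

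The answer to the question raised in the introduction follows.

\begin{theorem}\label{main} Let $X$ be an infinite-dimensional Banach space with separable dual. For $S\subseteq X^*$ the following statements are equivalent:
\begin{enumerate}
\item[(i)] $S=\cS(f,g)$ for some admissible pair $f,g\in\Gamma(X)$;
\item[(ii)] $S$ is $F_\sigma$ for some weak$^*$ lower semicontinuous norm on $X^*$ which is strictly weaker than $\|\cdot\|$;
\item[(iii)] $S$ is $F_\sigma$ for $\rho_E$ for some closed subspace $E\subseteq X$ of infinite codimension.
\end{enumerate}
The pair in (i) can be chosen so that $f$ and $g$ have the same dense linear subspace as domain and no linear perturbation has a duality gap.\end{theorem}

\begin{proof} Propositions \ref{nec} and \ref{reduce} give (i)$\Rightarrow$(ii)$\Leftrightarrow$(iii). Since $E^*$ is a quotient of $X^*$, it is separable, and Theorem \ref{construct} yields (iii)$\Rightarrow$(i) together with the last assertion.\end{proof}

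For objectives with compact level sets the dual need not be separable.

\begin{theorem}\label{compact} Let $X$ be a separable infinite-dimensional Banach space. A set $S\subseteq X^*$ is the stability set of an admissible pair for which $f+g$ has compact level sets if and only if $S$ is weak$^*$ $\sigma$-compact. All these sets can be obtained with $f+g$ equal to one and the same quadratic form on a dense subspace.\end{theorem}

\begin{proof} Combine Proposition \ref{nec} with Theorem \ref{construct} and Remark \ref{quadratic} for $E=\{0\}$.\end{proof}

\begin{example}\rm Let $x_0^*\in X^*$ and apply Theorem \ref{compact} to $X^*\setminus\{x_0^*\}$. We obtain a pair for which strong duality, and with it $(RC_6^F)$, fails for the single perturbation $x_0^*$ (cf. Remark \ref{rc}). Hence there is no proper subset of $X^*$ on which it would be enough to check strong duality in order to obtain $(RC_8^F)$. In the same way, strong duality can hold precisely on a closed ball, on an open ball, at two points, or on any given countable set.\end{example}

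\begin{example}\rm The set $\{x^*:\|x^*\|>1\}$ is weak$^*$ open and is thus a stability set. By Propositions \ref{sphere} and \ref{nec}, neither $\{x^*:\|x^*\|\geq1\}$ nor the unit sphere is one. In other words, if an admissible pair enjoys strong duality for all perturbations of norm $1$, then it does so for some perturbation of smaller norm. On the other hand, the unit vectors of $\ell^2$ whose odd coordinates vanish do form a stability set (cf. Example \ref{exW}). By the Baire argument of Proposition \ref{sphere} this set is not weakly $\sigma$-compact, so Theorems \ref{main} and \ref{compact} describe different families.\end{example}

We show next that Theorem \ref{main} extends to no other separable space. The proof modifies the tree construction of Stegall (cf. \cite{St}).

\begin{theorem}\label{sharp} Let $X$ be a separable infinite-dimensional Banach space. Every member of $\cW$ is the stability set of an admissible pair if and only if $X^*$ is separable.\end{theorem}

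\begin{proof} In view of Theorem \ref{main}, suppose that $X^*$ is not separable. There are $\varepsilon>0$ and an uncountable set $G\subseteq B_{X^*}$ whose points are at mutual distances greater than $3\varepsilon$. We give $G$ the weak$^*$ topology, which is separable and metrizable. After deleting countably many points we may assume that $G$ has no isolated point.

Let $O\subseteq G$ be nonempty and open, and let $Y\subseteq X$ be a closed subspace of finite codimension. We claim that $\|(a-a')|_Y\|>\varepsilon$ for some $a,a'\in O$. If not, take $a\in O$ and $a_k\in O\setminus\{a\}$ with $a_k\to a$ weak$^*$. There are $e_k\in Y^\perp$ with $\|a_k-a-e_k\|\leq\varepsilon$. As $Y^\perp$ is finite-dimensional, we may assume that $e_k\to e$ in norm. The weak$^*$ lower semicontinuity of the norm gives $\|e\|\leq\varepsilon$. Thus $\limsup_k\|a_k-a\|\leq2\varepsilon$, a contradiction.

We now construct functionals $u_n$, together with nonempty open sets $O_s\subseteq G$ and vectors $x_s\in B_X$ indexed by the finite binary words $s$. Put $O_\emptyset=G$. At stage $n\geq0$ choose $u_n$ outside the linear hull of $u_0,\dots,u_{n-1}$ and vanishing at all $x_s$ with $|s|<n$. Let $Y=\bigcap_{i\leq n}\ker u_i$. For each $s$ of length $n$ the claim provides $x_s\in B_Y$ and nonempty open sets $O_{s0},O_{s1}\subseteq O_s$ such that
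$$\la a-a',x_s\ra>\varepsilon\quad\forall a\in O_{s0}\ \ \forall a'\in O_{s1}.$$
The subspace $E=\bigcap_n\ker u_n$ has infinite codimension and contains every $x_s$. For each infinite binary sequence $\sigma$ pick, by compactness, a point $a_\sigma$ which lies in the weak$^*$ closure of $O_s$ for all initial segments $s$ of $\sigma$. Then $\rho_E(a_\sigma-a_{\sigma'})\geq\varepsilon$ for $\sigma\neq\sigma'$.

Every subset of $\{a_\sigma\}$ is therefore closed for $\rho_E$, so $\cW$ has at least $2^{\mathfrak c}$ members, where $\mathfrak c$ is the cardinality of the continuum. However, the separable space $X\times\R$ has only $\mathfrak c$ closed subsets. Hence there are at most $\mathfrak c$ pairs in $\Gamma(X)$ and at most $\mathfrak c$ stability sets.\end{proof}

\section{General perturbation functions}

The need for a strictly weaker norm is specific to Fenchel duality. To see this, let $X$ and $Y$ be Banach spaces, where $X$ may now be finite-dimensional, and let $\Phi\in\Gamma(X\times Y)$. We consider the problems
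$$(P^\Phi_{x^*})\ \ \inf_{x\in X}\{\Phi(x,0)-\la x^*,x\ra\},\qquad (D^\Phi_{x^*})\ \ \sup_{y^*\in Y^*}\{-\Phi^*(x^*,y^*)\}.$$
We call $\Phi$ \emph{admissible} if $0\in\qi(\pr_Y(\dom\Phi))$, where $\pr_Y$ is the projection onto $Y$, and $v(P^\Phi_{x^*})\in\R$ for all $x^*\in X^*$. Let $\cS(\Phi)$ be the set of all $x^*$ for which strong duality holds for this pair.

\begin{theorem}\label{general} Let $X$ be a Banach space with separable dual. A set $S\subseteq X^*$ equals $\cS(\Phi)$ for some Banach space $Y$ and some admissible $\Phi\in\Gamma(X\times Y)$ if and only if $S$ is $F_\sigma$ for the norm of $X^*$. One can take $Y=X\oplus_2\ell^2$ and arrange that no linear perturbation has a duality gap.\end{theorem}

\begin{proof} If $\Phi$ is admissible, then $\varphi=(\Phi(\cdot,0))^*$ is continuous by (F2). The functions $\psi_n=\min_{\|y^*\|\leq n}\Phi^*(\cdot,y^*)$ are lower semicontinuous, so $\cS(\Phi)=\bigcup_n\{\psi_n\leq\varphi\}$ is $F_\sigma$.

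Conversely, let $S$ be $F_\sigma$. Put $Y=X\oplus_2\ell^2$ and $E=X\times\{0\}$. Since $\rho_E(x^*,a^*)\geq\|x^*\|$, the set $S\times\ell^2$ is $F_\sigma$ for $\rho_E$ in $Y^*$. Theorem \ref{construct}, applied in the space $Y$, gives $f,g\in\Gamma(Y)$ with $\cS(f,g)=S\times\ell^2$. Define
$$\Phi(x,y)=\inf_{a\in\ell^2}\{f(x,a)+g((x,a)-y)\}.$$
This function is proper and convex. It is also lower semicontinuous. Indeed, by Theorem \ref{construct}(i), the approximate minimizers $a$ remain bounded along any sequence on which $\Phi$ is bounded above. They thus have a weakly convergent subsequence, and $f,g$ are weakly lower semicontinuous.

The set $\pr_Y(\dom\Phi)=\dom f-\dom g$ is a dense subspace of $Y$, and direct calculation gives
$$(\Phi(\cdot,0))^*(x^*)=(f+g)^*(x^*,0),\qquad\Phi^*(x^*,y^*)=f^*((x^*,0)+y^*)+g^*(-y^*).$$
Hence $\Phi$ is admissible, and there is no duality gap by Theorem \ref{construct}(ii). Finally, $x^*\in\cS(\Phi)$ if and only if $(x^*,0)\in\cS(f,g)$, that is, if and only if $x^*\in S$.\end{proof}

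\begin{example}\rm For $X=\R$ and $S=\mathbb{Q}$ we obtain a convex problem in one real variable, with perturbations in a Hilbert space, which fulfills the quasi interior condition and never has a duality gap, and whose dual is solvable exactly when the slope $x^*$ is rational. Since the irrational numbers do not form an $F_\sigma$ set, there is no admissible problem for which strong duality holds exactly for the irrational slopes. For $X=\ell^2$ the unit sphere is of the form $\cS(\Phi)$, although it is not of the form $\cS(f,g)$.\end{example}

\end{document}
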